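# On matrices with polynomial displacement structure: a subquadratic solver and a hardness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sylvester and Stein operators are the cases $f=x-y$ and $f=1-xy$ of the operator $A\mapsto\sum f_{ij}M^iAN^j$ attached to a polynomial $f(x,y)$. We study nonsingular $n\times n$ linear systems of displacement rank $\alpha$ for invertible operators of this form. The matrices $M$ and $N^t$ are block-diagonal companion matrices with coprime blocks, and the field has zero or large characteristic. For $f$ of bidegree at most a fixed $(a,b)$, three cases appear according to $g=(a-1)(b-1)$. If $g=0$, a Las Vegas algorithm solves the system in $\tilde O(\alpha^{\omega-1}n)$ operations, where $\omega$ is the exponent of matrix multiplication. If $g=1$, the inverse is in general no longer structured, yet we give a Las Vegas algorithm of cost $O(\alpha^\omega n^{1.82})$, with no genericity assumption. If $g\ge2$ and the field contains a root of $z^3-z-1$, there is an explicit $f$ for which the problem with bounded $\alpha$ is equivalent, under quasi-linear reductions, to solving arbitrary nonsingular sparse systems. Over algebraically closed fields of characteristic zero, we also determine all $f$ for which inversion preserves polynomial displacement structure.

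## 1. Introduction

Fast algorithms for Toeplitz, Hankel, Vandermonde and Cauchy systems rest on a linear operator that sends the matrix to one of small rank. Bostan, Jeannerod, Mouilleron and Schost [3] extended these algorithms to a large family of operator matrices, keeping the classical two-term shape of the operator. This paper asks how far that shape can be relaxed before fast system solving is lost.

**Polynomial displacement operators.** Let $\mathbb F$ be a field and let $f=\sum f_{ij}x^iy^j\in\mathbb F[x,y]$ be nonzero. For $M,N\in\mathbb F^{n\times n}$, the operator with *symbol* $f$ is
$$\mathcal L:\ A\in\mathbb F^{n\times n}\ \longmapsto\ \sum_{i,j}f_{ij}\,M^iAN^j .$$
The *displacement rank* of $A$ is the rank of $\mathcal L(A)$. A *generator of length* $\alpha$ is a pair $G,H\in\mathbb F^{n\times\alpha}$ with $\mathcal L(A)=GH^t$. The operator is invertible exactly when $f(\xi,\eta)\neq0$ for all eigenvalues $\xi$ of $M$ and $\eta$ of $N$.

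**Operator matrices.** For a family $\mathbf P$ of pairwise coprime monic polynomials, let $\mathbb M_{\mathbf P}$ be the block-diagonal matrix formed by their companion matrices. Following [3], we work with pairs $(M,N)=(\mathbb M_{\mathbf P},\mathbb M_{\mathbf Q}^t)$, which we call *standard*. There are two extreme cases.

- If $M$ and $N$ are diagonal, with distinct *nodes* $x_i$ and distinct nodes $y_j$, then $A_{ij}=(GH^t)_{ij}/f(x_i,y_j)$.
- If $(M,N)=(Z,Z^t)$, with $Z$ the down-shift matrix, then the entries of $A$ satisfy a recurrence with constant coefficients $f_{ij}$, up to a term of rank $\alpha$.

**Problem statement.** We consider the following task.

> $\mathsf{solve}(f,\alpha)$: given a standard pair for which $\mathcal L$ is invertible, a generator of length $\alpha\le n$ of a nonsingular matrix $A$, and $v\in\mathbb F^n$, compute $A^{-1}v$.

We say that $f$ has bidegree at most $(a,b)$ if $\deg_xf\le a$ and $\deg_yf\le b$. The bounds $a,b\ge1$ are constants.

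**Cost measures.** We count field operations and operations on integers of $O(\log n)$ bits. The notation $\tilde O$ hides logarithmic factors, and $\omega\in(2,3]$ is a feasible exponent for matrix multiplication. One may take $\omega<2.372$ [1]. *Throughout, the characteristic of $\mathbb F$ is zero or larger than a sufficiently large fixed power of $n$.*

**Background work.** Displacement rank was introduced in [13], and quasi-linear solvers followed in [2, 20]. For Sylvester and Stein operators on standard pairs, the cost is $\tilde O(\alpha^{\omega-1}n)$ [3]. Khichane and Neiger [16] reach this bound deterministically for the classical structures. De Sa et al. [5] obtain fast matrix-vector products for more general $M$ and $N$, again with two terms.

General symbols were considered by Lev-Ari and Kailath [18] and by Heinig and Rost [11]; see also the survey [14]. The fast factorizations and inversion formulas of that theory concern symbols of the form $p_1(x)q_1(y)-p_2(x)q_2(y)$. For general symbols, we know of no published method that does better than combining a fast product with Wiedemann's algorithm [25], at a cost quadratic in $n$.

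**Main results.** The cases of our main theorem are indexed by the arithmetic genus of a curve of bidegree $(a,b)$.

**Theorem 1.1.** *Let $g=(a-1)(b-1)$.*

1. *If $g=0$, then for every $f$ of bidegree at most $(a,b)$, $\mathsf{solve}(f,\alpha)$ has a Las Vegas algorithm of cost $\tilde O(\alpha^{\omega-1}n)$.*
2. *If $g=1$, then for every $f$ of bidegree at most $(2,2)$, it has a Las Vegas algorithm of cost*
$$\tilde O\big(\alpha^{\omega}\,n^{(3\omega-1)/(\omega+1)}\big).$$
3. *Let $g\ge2$, and assume that $\mathbb F$ contains a root of $z^3-z-1$. There are a symbol $f_*$ of bidegree at most $(a,b)$ and an absolute constant $\alpha_0$ with the following property. Every nonsingular linear system with $\nu$ nonzero entries reduces, deterministically and in time $\tilde O(\nu)$, to one instance of $\mathsf{solve}(f_*,\alpha_0)$ of size $n=O(\nu\log\nu)$.*

*Conversely, for every symbol of bidegree at most $(a,b)$, $\mathsf{solve}(f,\alpha)$ reduces in time $\tilde O(\alpha n)$ to one nonsingular system with $\tilde O(\alpha n)$ nonzero entries.*

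For $\omega<2.372$, the exponent of $n$ in the second case is below $1.814$. In the third case, an algorithm of cost $O(n^{2-\epsilon})$ would solve all nonsingular sparse systems in time $\tilde O(\nu^{2-\epsilon})$. To our knowledge, no such algorithm is known.

The third case is a reduction, not an unconditional lower bound. It also concerns the hardest symbol of a given bidegree, and some symbols of large bidegree are easy. Call $f$ *separated* if, once its factors in $x$ alone and in $y$ alone are removed, it divides the numerator of $r_1(x)-r_2(y)$ for some nonconstant rational functions $r_1,r_2$. The next theorem shows that these are exactly the symbols for which inverses remain structured.

**Theorem 1.2.** *Fix a symbol $f$. For $\tilde f\in\mathbb F[x,y]$, write $\tilde{\mathcal L}(A^{-1})=\sum\tilde f_{ij}N^jA^{-1}M^i$.*

1. *If $f$ is separated, then $\mathsf{solve}(f,\alpha)$ has a Las Vegas algorithm of cost $\tilde O(\alpha^{\omega-1}n)$. Moreover, there is a nonzero $\tilde f$ such that $\tilde{\mathcal L}(A^{-1})$ has rank $O(\alpha)$ for every instance.*
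2. *Suppose that $f$ is not separated and that $\mathbb F$ is algebraically closed of characteristic zero. Then there are instances of every size $n$, with $\alpha=O(1)$, such that $\tilde{\mathcal L}(A^{-1})$ has rank $\Omega(n)$ for each fixed nonzero $\tilde f$.*

We do not determine the cost of each individual nonseparated symbol.

**Comparison with previous work.** The quasi-linear bounds follow from [3] and from Pan's method of transforming one structure into another [21]. The link between separated multiples and finite orbits, used for Theorem 1.2, goes back to Fried [8]. The main contributions are the last two cases of Theorem 1.1.

For $g=1$ we use the block Wiedemann method [4] with structured projections, following Villard [23] and Karpman, Pernet, Signargout and Villard [15]. The preconditioner is adapted from [7]. The algorithms of [15, 23] read the projected powers off a structured inverse, which Theorem 1.2 rules out here. Instead, we let $A$ act on the rational interpolation bases known from the theory of elliptic grids [19, 22]. We show that most of the Krylov sequences in a block can then be recovered from a few of them.

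The case $g\ge2$ is in the spirit of the completeness results of Kyng and Zhang [17] for approximate solving. Its proof embeds a permutation network in an orbit of a group of affine maps. This was suggested by the large separation profiles of solvable groups of exponential growth [12].

**An application.** Consider interpolation on a line with the inverse quadratic kernel. Given distinct real numbers $x_i$ and values $v_i$, one seeks $u_1,\dots,u_n$ with
$$\sum_{j}\frac{u_j}{1+(x_i-x_j)^2}=v_i,\qquad 1\le i\le n.$$
Here $\alpha=1$ and $f=1+(x-y)^2$. This symbol is not separated, since $r_2$ would have period $2\sqrt{-1}$. Theorem 1.1 solves the problem exactly in $O(n^{1.82})$ operations, for arbitrary nodes.

The same bound holds for the following matrices whenever they are nonsingular:

- a Toeplitz matrix plus $\mathrm{diag}(1,q,q^2,\dots)$, with $f=(1-xy)(1-qxy)$;
- a Toeplitz matrix plus the Pascal matrix $\big[\binom{i+j}{i}\big]$, with $f=(1-xy)(1-x-y)$;
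- a matrix whose entries satisfy a nine-point recurrence $\sum_{0\le i,j\le2}f_{ij}A_{k-i,l-j}=0$ with $f_{00}\ne0$.

**Organization of the paper.** Section 2 collects known results. Section 3 gives a fast matrix-vector product for every symbol. Section 4 shows how to change the operator matrices and proves Theorem 1.2. Sections 5 and 6 treat the cases $g=1$ and $g\ge2$.

## 2. Preliminaries

### 2.1. Notation and known algorithms

We write $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. For a family $\mathbf P$ with product $P$, let $\mathbb W_{\mathbf P}$ be the matrix of the map $u\mapsto(u\bmod P_i)_i$ on polynomials of degree less than $\deg P$. It satisfies $\mathbb W_{\mathbf P}\mathbb M_P=\mathbb M_{\mathbf P}\mathbb W_{\mathbf P}$. We use two results from [3].

**Fact 2.1.** *If $\deg P=n$, then $\mathbb W_{\mathbf P}$, its inverse and their transposes can be applied to a vector in time $\tilde O(n)$.*

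**Fact 2.2.** *The problem $\mathsf{solve}(x-y,\alpha)$ has a Las Vegas algorithm of cost $\tilde O(\alpha^{\omega-1}n)$.*

We also use classical fast arithmetic [9]. Polynomial products, simultaneous remainders, evaluation and interpolation take quasi-linear time. Once the fixed operands are given, these algorithms and those of Fact 2.1 are linear straight-line programs. Matrices of size $\mu$ over $\mathbb F[t]/(t^T)$ can be multiplied and inverted in time $\tilde O(\mu^\omega T)$.

### 2.2. Random choices and extensions

Each random choice below has to avoid a hypersurface of degree $n^{O(1)}$. By the Schwartz–Zippel lemma, drawing from a large enough set of size $n^{O(1)}$ succeeds with probability at least $1/2$. Every computed solution is checked by Proposition 3.1, so the algorithms are Las Vegas.

In Section 5 we adjoin roots of two quadratic polynomials. This multiplies the cost by a constant. No factorization is needed, since one can restart with a factor whenever a zero divisor appears [6].

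## 3. Inverting polynomial displacement operators

Multiplication by a vector is fast for every symbol.

**Proposition 3.1.** *Let $\mathcal L$ be an invertible operator on a standard pair. From a generator of length $\alpha$ of $A$, one can build in time $\tilde O(\alpha n)$ linear straight-line programs of size $\tilde O(\alpha n)$ for $v\mapsto Av$ and $v\mapsto A^tv$.*

*Proof.* By symmetry it suffices to treat $Av$. Replacing $A$ by $\mathbb W_{\mathbf P}^{-1}A\,\mathbb W_{\mathbf Q}^{-t}$, we may assume that the pair is $(\mathbb M_P,\mathbb M_Q^t)$. Identify matrices with elements of $\mathbb F[x,y]/(P(x),Q(y))$. Then $\mathcal L$ is multiplication by $f$, and
$$A=\sum_{k\le\alpha}g_k(x)h_k(y)/f,$$
where $g_k$ and $h_k$ are the columns of the generator.

The vector $v$ defines a linear form $y^j\mapsto v_j$ on $\mathbb F[y]/(Q)$. This form is $w\mapsto[y^{n-1}](uw\bmod Q)$, where $u$ is the polynomial part of $Q\sum_{j<n}v_jy^{-j-1}$. With $u_k=uh_k\bmod Q$, we get
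$$Av=\sum_k g_kS_k\bmod P,\qquad S_k(x)=[y^{n-1}]\big(u_k/f\bmod Q\big).$$

Let $\Delta(x)=\det f(x,\mathbb M_Q)$. It is coprime to $P$, and both $\Delta$ and $\Delta S_k$ are polynomials of degree at most $an$. It is therefore enough to evaluate them at $an+1$ points.

This is immediate if $b'=\deg_yf$ is zero. Otherwise, let $c(x)$ be the leading coefficient of $f$ in $y$. If $c(\xi)\Delta(\xi)\ne0$, the residues of $u_k/(Q\,f(\xi,y))$ sum to zero, so
$$S_k(\xi)=-c(\xi)^{-1}\,[y^{b'-1}]\big(u_k/Q\bmod f(\xi,y)\big).$$
When $c(\xi)\neq0$, the resultant $\Delta(\xi)$ is obtained from $Q\bmod f(\xi,y)$ in $O(\log n)$ operations.

Any $2an+a+1$ distinct points contain enough suitable $\xi$. The remainders of $Q$, or of one $u_k$, modulo all the $f(\xi,y)$ cost $\tilde O(n)$. All steps that involve $v$ are linear. ∎

This proves the last assertion of Theorem 1.1. Introduce one unknown for each input and each instruction of the program. Write one equation for each instruction, and one equating each output with the corresponding entry of $v$. The system is square and has $\tilde O(\alpha n)$ nonzero entries. Eliminating the intermediate unknowns gives back $Au=v$.

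## 4. Changing the operator matrices

### 4.1. Reduction to an arbitrary standard pair

The operators in the next lemma need not be invertible.

**Lemma 4.1.** *Let $M$ and $N^t$ be block diagonal, each with at most $c=O(1)$ blocks of the form $\mathbb M_{\mathbf P}$. Let $(M',N')$ be a standard pair of the same size. There are invertible matrices $L,R$ such that*
$$\operatorname{rank}(M'-LML^{-1})\le c,\qquad \operatorname{rank}(N'-R^{-1}NR)\le c .$$
*These matrices, their inverses and their transposes can be applied in time $\tilde O(n)$.*

*From a generator of length $\alpha\ge0$ of $A$ for $(M,N)$, one obtains a generator of length $\alpha+O(1)$ of $LAR$ for $(M',N')$ and the same symbol. This takes time $\tilde O((\alpha+1)n)$, plus $O(1)$ products of $A$ and $A^t$ by vectors.*

*Proof.* Let the blocks of $M$ come from families $\mathbf P_1,\mathbf P_2,\dots$, and let $M'=\mathbb M_{\mathbf P'}$. Put
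$$L=\mathbb W_{\mathbf P'}\operatorname{diag}(\mathbb W_{\mathbf P_1},\mathbb W_{\mathbf P_2},\dots)^{-1}.$$
A companion matrix differs from a direct sum of at most $c$ companion matrices in at most $c$ columns. This gives the first rank bound, with an explicit factorization. The matrix $R$ is built in the same way from $N^t$.

For the pair $(\hat M,\hat N)=(LML^{-1},R^{-1}NR)$, the matrix $LAR$ has generator $(LG,R^tH)$. Now use
$$M'^i-\hat M^i=\sum_{l<i}M'^{\,l}(M'-\hat M)\hat M^{i-1-l}$$
and the same identity for $N'$. Passing to $(M',N')$ thus adds $O(1)$ terms of rank one. Each is computed with one product by $A$ or $A^t$ and $\tilde O(n)$ further operations. ∎

By Proposition 3.1 and Lemma 4.1, any instance of $\mathsf{solve}$ can be moved in time $\tilde O(\alpha n)$ to a diagonal pair with random nodes.

### 4.2. Separated symbols

*Proof of Theorem 1.2(1).* Move to random nodes. We may assume that $f(x_i,y_j)\ne0$, and that the $2n$ values $r_1(x_i)$, $r_2(y_j)$ are defined and distinct. Then
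$$\big(r_1(x_i)-r_2(y_j)\big)A_{ij}=\frac{r_1(x_i)-r_2(y_j)}{f(x_i,y_j)}\,(GH^t)_{ij}.$$
Since $f$ is separated, $(r_1-r_2)/f$ is a sum of $O(1)$ products of a function of $x$ and a function of $y$. So we have a generator of length $O(\alpha)$ for the symbol $x-y$ and the nodes $r_1(x_i),r_2(y_j)$. Fact 2.2 applies.

Multiplying $r_1(M)A-Ar_2(N)$ by $A^{-1}$ on both sides shows that $A^{-1}r_1(M)-r_2(N)A^{-1}$ has rank $O(\alpha)$. Take for $\tilde f$ the numerator of $r_1-r_2$. Returning to the original pair changes the operator matrices by rank at most one, hence the rank of $\tilde{\mathcal L}(A^{-1})$ by $O(1)$. ∎

Suppose that $\deg_yf\le1$. After removing the univariate factors by gcd computations, we are left with a constant or with $p(x)-y\,q(x)$, where $p/q$ is nonconstant. So $f$ is separated, with $r_1,r_2$ of bounded degree. The case $\deg_x f\le1$ is symmetric. This proves Theorem 1.1(1).

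### 4.3. Loss of structure for the other symbols

*Proof of Theorem 1.2(2).* It suffices to find nonderogatory matrices $M,N$ and an invertible $A$ such that $\mathcal L(A)=0$ and $\operatorname{rank}\tilde{\mathcal L}(A^{-1})=\Omega(n)$. Indeed, changes of bases make the pair standard, and Lemma 4.1 moves it to a pair on which $\mathcal L$ is invertible. Both ranks change by $O(1)$.

Let $f_0$ be $f$ without its univariate factors, and let $\delta$ be the total degree of $\tilde f$.

*Case 1: $f_0$ has a repeated irreducible factor $h$.* Take a point of the curve $h=0$ where both partial derivatives are nonzero. Parametrize the curve there by power series $(\xi+u,\eta(u))$, with $\eta'(0)\neq0$. Put
$$M=\xi I+Z,\qquad N=\eta(Z),\qquad A=\operatorname{diag}(1,\dots,n).$$
The series $f(\xi+u,\eta(w))$ is divisible by $(u-w)^2$. Since $ZA-AZ=-Z$ commutes with $Z$, we get $\mathcal L(A)=0$.

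The series $\tilde f(\xi+u,\eta(w))$ has a lowest nonzero homogeneous part $\sum_lc_lu^lw^{e-l}$, with $e\le\delta$. So $\tilde{\mathcal L}(A^{-1})$ vanishes above its $e$th subdiagonal, and its entry $(i+e,i)$ is $\sum_lc_l/(i+l)$. This nonzero rational function of $i$ has at most $e$ zeros. The rank is thus at least $n-2\delta$.

*Case 2: $f_0$ is squarefree.* Let $\Omega$ be an algebraic closure of $\mathbb F(t)$. Form a bipartite graph whose $x$-vertices and $y$-vertices are two copies of $\Omega\setminus\mathbb F$, and whose edges are the zeros of $f_0$. All degrees are finite and positive. The group $\operatorname{Aut}(\Omega/\mathbb F)$ preserves the graph and is transitive on each side.

Suppose that the connected components are finite. To each vertex attach the polynomial $\prod(X-\xi')$, where $\xi'$ runs over the $x$-vertices of its component. By Galois invariance and transitivity, the $l$th coefficient equals $r_{1,l}(\xi)$ at an $x$-vertex $\xi$ and $r_{2,l}(\eta)$ at a $y$-vertex $\eta$, for fixed rational functions $r_{1,l},r_{2,l}$. The roots are transcendental, so these functions are nonconstant for some $l$. They agree along every edge. Hence each irreducible factor of $f_0$ divides the numerator of $r_{1,l}(x)-r_{2,l}(y)$, and $f$ is separated, a contradiction.

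The components are therefore infinite, and contain a simple path $x_1,y_1,x_2,\dots,x_n,y_n$. By the Nullstellensatz, we can specialize it to $\mathbb F$ while keeping the $x_i$ distinct and the $y_j$ distinct. Use these nodes and $A=I-Z$. Then $\mathcal L(A)=0$.

The entry $(j,i)$ of $\tilde{\mathcal L}(A^{-1})$ is $\tilde f(x_i,y_j)$ for $j\ge i$, and zero otherwise. For all but $2\delta$ indices $i$, column $i$ has its first nonzero entry in one of the rows $i,\dots,i+\delta$. Such columns are independent when their indices differ by more than $\delta$. The rank is thus at least $(n-2\delta)/(\delta+1)$. ∎

## 5. An algorithm for biquadratic symbols

This section proves Theorem 1.1(2). By Section 4, we may assume the following:

- $f$ has degree exactly two in each variable and no nonconstant univariate factor;
- the pair is diagonal, with nodes such that $f(x_i,y_j)\ne0$.

We set
$$d=\lceil n^{2/(\omega+1)}\rceil,\qquad T=4\lceil n/d\rceil,\qquad m=d+T.$$
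Thus $m=O(d)$, and we may assume that $2m+1\le n$.

The block Wiedemann method with block size $d$ needs $d$ Krylov sequences of length $O(T)$, which cost $\tilde O(\alpha n^2)$ if computed directly. We will compute only $O(\alpha T)$ sequences.

### 5.1. A basis of rational functions

Write $X_j=y$ for even $j$ and $X_j=x$ for odd $j$. An *orbit* is a sequence $(\zeta_i)_{|i|\le2m+1}$ in $\overline{\mathbb F}$ such that
$$f|_{X_i=\zeta_i}=c_i\,(X_{i+1}-\zeta_{i-1})(X_{i+1}-\zeta_{i+1}),\qquad c_i\neq0,\quad |i|\le2m. \tag{5.1}$$
It is determined by $\zeta_0$ and $\zeta_1$ through Vieta's formulas. Two orbits $\zeta,\eta$ are *disjoint* if $\zeta_i\ne\eta_{i'}$ whenever $i\equiv i'\pmod 2$. Values may repeat within one orbit.

To find disjoint orbits, consider the bipartite graph on two copies of $\mathbb P^1(\overline{\mathbb F})$ whose edges are the points of the curve $f=0$ in $\mathbb P^1\times\mathbb P^1$. Every vertex has at most two neighbors. Choose $y$-vertices $\zeta_0,\eta_0\in\mathbb F$ at distance more than $4m+2$ from each other, from the nodes, and from the two points at infinity. Only $O(nm)$ values are excluded for each, so a random choice works.

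Adjoin roots $\zeta_1$ of $f(x,\zeta_0)$ and $\eta_1$ of $f(x,\eta_0)$. This gives disjoint orbits that contain no node and no neighbor of a node. Define
$$U_{j,s}=\prod_{0\le i<s}(X_j-\zeta_{2i-j}),\qquad U'_{j,s}=\prod_{0\le i<s}(X_j-\eta_{2i+j}),$$
$$\pi_{j,s}=\frac{U_{j,s}}{U'_{j,s}},\qquad \varphi_j=\frac{\pi_{j,1}}{\pi_{j+1,1}}.$$

The next lemma is the key to the algorithm. Modulo $f$, the ratio $\pi_{j,s}/\pi_{j+1,s}$ depends on $s$ through only two scalars, and products of these scalars span a small space.

**Lemma 5.1.** *For $0\le j<T$ and $0\le s\le d$, there are scalars $(\beta_{j,s},\gamma_{j,s})\ne(0,0)$ and a polynomial $E_{j,s}$ of bidegree at most $(s-2,s-2)$ such that*
$$\pi_{j,s}=\pi_{j+1,s}\,(\beta_{j,s}+\gamma_{j,s}\varphi_j)+f\,\varepsilon_{j,s},\qquad \varepsilon_{j,s}=\frac{E_{j,s}}{U'_{j,s}U'_{j+1,s}}. \tag{5.2}$$
*For each nonempty set $J\subset\{0,\dots,T-1\}$, the tensors $\bigotimes_{j\in J}(\beta_{j,s},\gamma_{j,s})$, $0\le s\le d$, span a space of dimension at most $2|J|$. All the scalars can be computed in time $O(Td)$.*

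*Proof.* For $s=0$, take $(\beta_{j,0},\gamma_{j,0})=(1,0)$ and $E_{j,0}=0$.

*Step 1: smooth curves.* Assume that the curve $\mathcal C\subset\mathbb P^1\times\mathbb P^1$ defined by $f$ is smooth. It then has genus one. Let $p_i$ be its point with $X_i=\zeta_i$ and $X_{i+1}=\zeta_{i+1}$, and define $q_i$ from $\eta$ in the same way. By (5.1), $X_i-\zeta_i$ has zero divisor $p_{i-1}+p_i$. Therefore
$$\operatorname{div}\pi_{j,s}=\sum_{l=-j-1}^{2s-j-2}p_l-\sum_{l=j-1}^{2s+j-2}q_l,$$
and
$$\operatorname{div}\frac{\pi_{j,s}}{\pi_{j+1,s}}=p_{2s-j-2}+q_{2s+j-1}-D_j,\qquad D_j=p_{-j-2}+q_{j-1}.$$

So this ratio is a section of $\mathcal O(D_j)$. By Riemann–Roch, these sections form a space of dimension two with no common zero. The function $\varphi_j$ is a quotient of two nonproportional polynomials of bidegree $(1,1)$, so it is nonconstant on $\mathcal C$. Hence $1,\varphi_j$ is a basis, and the ratio equals $\beta_{j,s}+\gamma_{j,s}\varphi_j$ on $\mathcal C$.

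For $s\ge1$, put
$$R_0=U_{j,s}U'_{j+1,s},\qquad R_1=U_{j+1,s}U'_{j,s},\qquad R_2=R_1\varphi_j .$$
These are polynomials of bidegree $(s,s)$. Clearing denominators gives
$$R_0=\beta_{j,s}R_1+\gamma_{j,s}R_2+fE_{j,s}, \tag{5.3}$$
which is (5.2).

The section $\beta_{j,s}+\gamma_{j,s}\varphi_j$ vanishes at $p_{2s-j-2}$. So $(\beta_{j,s},\gamma_{j,s})$ is proportional to the value at that point of the pair of sections $(\varphi_j,-1)$.

The involution of $\mathcal C$ that preserves $X_i$ exchanges $p_{i-1}$ and $p_i$. Thus $p_{2s-j-2}=\sigma_j(p_{2s})$ for an automorphism $\sigma_j$ that does not depend on $s$. Up to a scalar, the tensor of index $s$ is then the value at $p_{2s}$ of one fixed vector of sections of $\bigotimes_{j\in J}\sigma_j^*\mathcal O(D_j)$. This line bundle has degree $2|J|$, so its space of sections has dimension $2|J|$. The dimension bound follows.

*Step 2: arbitrary curves.* Consider the tuples $(f,\zeta_0,\zeta_1,\eta_0,\eta_1)$ over $\overline{\mathbb F}$ with $f$ of bidegree at most $(2,2)$, $\zeta_0\ne\eta_0$, and $f(\zeta_1,\zeta_0)=f(\eta_1,\eta_0)=0$. They form a vector bundle over an open subset of $\overline{\mathbb F}^4$, hence an irreducible variety. The tuples that extend to disjoint orbits form an open subset $\mathcal X$, on which all $\zeta_i,\eta_i$ are regular functions. Tuples with a smooth curve are dense in $\mathcal X$.

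At every point of $\mathcal X$, the linear map $(\beta,\gamma,E)\mapsto\beta R_1+\gamma R_2+fE$ is injective. Indeed, let $(\beta,\gamma)\ne(0,0)$. Then $\beta R_1+\gamma R_2$ is the product of a nonzero polynomial of bidegree at most $(1,1)$ and of factors $X_i-\zeta_i$ or $X_i-\eta_i$. By (5.1) these factors do not divide $f$, so $f$ cannot divide the product.

Solvability of (5.3) is therefore expressed by the vanishing of minors. It holds on a dense subset of $\mathcal X$, hence on all of $\mathcal X$. By Cramer's rule the solution is regular on $\mathcal X$, so the dimension bound, another vanishing of minors, extends too. Finally, $(\beta_{j,s},\gamma_{j,s})\ne(0,0)$ because $f$ does not divide $R_0$.

*Step 3: computation.* Choose a node $z$ for the variable $X_j$ such that $f|_{X_j=z}$ has degree two. In the two-dimensional algebra $\mathbb F[X_{j+1}]/(f|_{X_j=z})$, all the linear factors above are units, and $1,\varphi_j$ is a basis. The scalars are the coordinates of $\pi_{j,s}/\pi_{j+1,s}$ in this basis. Passing from $s$ to $s+1$ takes $O(1)$ operations. ∎

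For $e\in\{0,1\}$ and $l\le m$, disjointness implies that $\pi_{e,0},\dots,\pi_{e,l}$ is a basis of $\{p/U'_{e,l}:\deg p\le l\}$. We denote this space by $\mathcal R_e$ when $l=m$, and read its subscript modulo two.

For $j\le T$ and $s\le d$, the polynomial $U'_{j,s}$ divides $U'_{j\bmod2,\,m}$. Hence
$$\pi_{j,s}\in\mathcal R_j\quad(j\le T),\qquad \varepsilon_{j,s}\in\mathcal R_{j+1}\otimes\mathcal R_j\quad(j<T). \tag{5.4}$$

### 5.2. Preconditioning

Let $D,D'$ be random invertible diagonal matrices, and put
$$A_0=D'AD,\qquad A_1=DA^t,\qquad B=A_1A_0 .$$
The matrix $B$ is symmetric. Let $V\in\mathbb F^{n\times d}$ have entries $\pi_{0,s}(y_i)$, for $0\le s<d$. By the basis property above, every $l\times l$ minor taken in the first $l$ columns of $V$ is nonzero. Let $K$ consist of the first $n$ columns of $[V\,|\,BV\,|\,B^2V\,|\cdots]$.

**Lemma 5.2.** *The determinant of $K$ is a nonzero polynomial of degree $O(n^2)$ in the entries of $D$ and $D'$.*

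*Proof.* The degree bound is clear. Since $A$ is nonsingular, the Cauchy–Binet formula shows that each leading principal minor of $A^tD'A$ is a nonzero polynomial in $D'$. Fix $D'$ so that none vanishes. Then $A^tD'A=L\Delta L^t$, with $L$ unit lower triangular and $\Delta$ invertible diagonal.

Work over $\mathbb F((z))$ and take $D=\operatorname{diag}(z,z^2,\dots,z^n)$. Then
$$B=L'\,(D^2\Delta)\,L'^t,\qquad L'=DLD^{-1}\equiv I\pmod z .$$
Call a subspace of dimension $l$ *good* if it is spanned by a matrix $\left[\begin{smallmatrix}I_l\\Y\end{smallmatrix}\right]$ with entries in $\mathbb F[[z]]$. The matrix $L'^t$ preserves good subspaces. The matrix $D^2\Delta$ sends them to good subspaces with $Y\equiv0\pmod z$, and $L'$ preserves this last property.

Now append the columns of $V$ to the image under $B$ of a good subspace of dimension $l\le n-d$. Modulo $z$, the top minor of size $l+d$ is, up to sign, the minor of $V$ in rows $l+1,\dots,l+d$. It is nonzero, so the result is a good subspace of dimension $l+d$.

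For $l\le d$, the first $l$ columns of $K$ span a good subspace. Induction in steps of $d$ gives the same for $l=n$. ∎

### 5.3. Computing the projected powers

**Proposition 5.3.** *The matrices $V^tB^jV$, $0\le j<T/2$, can be computed in time*
$$\tilde O\big(\alpha^2T^2n+\alpha^\omega Tm^\omega\big).$$

We prove this in four steps. Single subscripts of $A,G,H,N$ are read modulo two.

*Step 1: the matrix form of (5.2).* Let $N_0=\operatorname{diag}(y_i)$ and $N_1=\operatorname{diag}(x_i)$. For a function $\psi(x,y)$, let $[\psi]_j$ be the matrix of its values, with rows indexed by the nodes of $X_{j+1}$ and columns by the nodes of $X_j$.

Diagonal scalings of the generator give $G_j,H_j$ such that $A_j\circ[f]_j=G_jH_j^t$. Multiplying (5.2) entrywise by $A_j$ yields
$$A_j\,\pi_{j,s}(N_j)=\pi_{j+1,s}(N_{j+1})\,\hat A_{j,s}+(G_jH_j^t)\circ[\varepsilon_{j,s}]_j, \tag{5.5}$$
where
$$\hat A_{j,s}=\beta_{j,s}A_j+\gamma_{j,s}\,\pi_{j+1,1}(N_{j+1})^{-1}A_j\,\pi_{j,1}(N_j).$$
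By Proposition 3.1, a product of $\hat A_{j,s}$ by a vector costs $\tilde O(\alpha n)$.

*Step 2: a recurrence.* Number the two summands of $\mathbb F^n\oplus\mathbb F^n$ by $0$ and $1$, modulo two. Let $C$ be the endomorphism that maps summand $j$ to summand $j+1$ through $A_j$. Then $C^2$ acts as $B$ on summand $0$, where we place $V$.

Let $W$ be the matrix with one column $\pi_{e,s}(N_e)w$, placed in summand $e$, for each triple $(e,s,w)$ such that

- $e\in\{0,1\}$ and $0\le s\le m$;
- $w$ is $\mathbf 1$ or a column of $G_{e-1}$.

It has $O(\alpha m)$ columns, which include those of $V$. So it suffices to compute $\Sigma_j=V^tC^jW$ for $j<T$.

Fix a triple with $s\le d$. Define $w^{(0)}=w$ and $w^{(i+1)}=\hat A_{e+i,s}w^{(i)}$ for $i<T-1$. Put $z^{(i)}=\pi_{e+i,s}(N_{e+i})w^{(i)}$, in summand $e+i$.

Apply (5.5) to $w^{(i)}$, with $j=e+i$. By (5.4), the last term has the form
$$\sum_{c}\psi_c(N_{j+1})\,g_c,\qquad \psi_c\in\mathcal R_{j+1},$$
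where the $g_c$ are the columns of $G_j$. It thus equals $Wq^{(i)}$, where $q^{(i)}$ lists the coordinates of the $\psi_c$ in our basis of $\mathcal R_{j+1}$. Hence $Cz^{(i)}=z^{(i+1)}+Wq^{(i)}$, and by induction
$$C^jz^{(0)}=z^{(j)}+\sum_{i<j}C^{j-1-i}Wq^{(i)}\qquad(j<T).$$

For triples with $d<s\le m$, set $z^{(i)}=C^iz^{(0)}$ and $q^{(i)}=0$, where $z^{(0)}$ is the column of $W$. The same identity then holds.

Let $\Phi_i$ and $\Psi_i$ have columns $V^tz^{(i)}$ and $q^{(i)}$, one for each triple. Then $\Sigma_j=\Phi_j+\sum_{i<j}\Sigma_{j-1-i}\Psi_i$, that is,
$$\sum_j\Sigma_jt^j\equiv\Big(\sum_i\Phi_it^i\Big)\Big(I-t\sum_i\Psi_it^i\Big)^{-1}\pmod{t^T}. \tag{5.6}$$
Given the $\Phi_i$ and $\Psi_i$, this costs $\tilde O(\alpha^\omega Tm^\omega)$.

*Step 3: short sketches suffice.* Let $\mathcal R_e^+=\{p/(U'_{e,m})^2:\deg p\le2m\}$. It contains $\mathcal R_e$ and all products of two elements of $\mathcal R_e$. Let $J_e$ be the $n\times(2m+1)$ matrix that maps the values of a function in $\mathcal R_e^+$ at the first $2m+1$ nodes to its values at all nodes. By Fact 2.1, $J_e$ and $J_e^t$ can be applied in time $\tilde O(n)$.

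The *sketch* of a vector $u$ in summand $e$ is the list of vectors $J_e^t(h\circ u)$, where $h$ is $\mathbf 1$ or a column of $H_e$. It is linear in $u$ and costs $\tilde O(\alpha n)$. If $\xi_1,\dots,\xi_n$ are the nodes of $X_e$, then
$$\sum_{l\le n}\psi(\xi_l)h_lu_l=\sum_{l\le2m+1}\psi(\xi_l)\,\big(J_e^t(h\circ u)\big)_l\qquad(\psi\in\mathcal R^+_e). \tag{5.7}$$

Tabulate the required functions $\pi_{j,s}$ at the first $2m+1$ nodes, in time $O(Tm^2)$. Let $s\le d$ and $j=e+i$, and suppose that we know the sketch of $w^{(i)}$.

- The vector $V^tz^{(i)}$ is zero for odd $j$. For even $j$, apply (5.7) with $h=\mathbf 1$ to the products $\pi_{0,s'}\pi_{j,s}$, $s'<d$. This amounts to a diagonal scaling followed by a product with a fixed $d\times(2m+1)$ matrix.
- By (5.7), the values of $\psi_c$ at the first $2m+1$ nodes are obtained by multiplying one vector of the sketch by the leading block of $[\varepsilon_{j,s}]_j$. By (5.2), this block is a sum of three diagonal scalings of the leading block of $[1/f]_j$. So the product costs $\tilde O(m)$ by Proposition 3.1. A fixed matrix of size $O(m)$, one for each parity, converts these values into the coordinates in $q^{(i)}$.

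There are $O(\alpha^2Tm)$ short vectors to process. Grouping the products by fixed matrices gives a total cost of $\tilde O(\alpha^2Tm^\omega)$.

There are only $O(\alpha T)$ triples with $s>d$. For these, we compute all $z^{(i)}$ and their sketches directly, in time $\tilde O(\alpha^2T^2n)$, and deduce $V^tz^{(i)}$ as above.

*Step 4: computing the sketches.* Fix $e$, and let
$$\tau_s^{(i)}=\bigotimes_{j=e}^{e+i-1}(\beta_{j,s},\gamma_{j,s}).$$
For fixed $w$ and $i$, expanding the product of the matrices $\hat A_{j,s}$ shows that $w^{(i)}$ is the image of $\tau_s^{(i)}$ under a linear map independent of $s$. Every linear relation among these tensors therefore holds among the corresponding sketches.

By Lemma 5.1, the matrix with columns $\tau_0^{(i)},\dots,\tau_d^{(i)}$ has rank at most $2T$. We never form it, but maintain a basis of its row space. To pass from $i$ to $i+1$, multiply the basis rows entrywise by $(\beta_{e+i,s})_s$ and by $(\gamma_{e+i,s})_s$, and extract a basis from the result. This costs $O(m^\omega)$ for each $i$, and determines the relations among the columns.

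Choose a set $S$ of at most $2T$ indices whose tensors span all the others for $i=T-1$. They then span for every smaller $i$. To see this, take the relation expressing $\tau_s^{(i+1)}$, and apply to the last tensor factor a linear form with value $1$ at $(\beta_{e+i,s},\gamma_{e+i,s})$.

For $s\in S$, compute all the vectors $w^{(i)}$ and their sketches directly, in time $\tilde O(\alpha^2T^2n)$. For each $i$, obtain the other sketches as linear combinations, using $O(\alpha^2)$ matrix products of size $O(m)$. This costs $O(\alpha^2Tm^\omega)$ in all, and completes the proof of Proposition 5.3. ∎

### 5.4. Solving the system

> **Algorithm** $\mathsf{solve\_biquadratic}$
>
> 1. Move to a diagonal pair with random nodes (Lemma 4.1).
> 2. Choose the two orbits, and compute the $\beta_{j,s},\gamma_{j,s}$ (Lemma 5.1).
> 3. Choose $D,D'$, and compute $V^tB^jV$ for $j<T/2$ (Proposition 5.3).
> 4. Compute $u=DK\,(K^tBK)^{-1}K^tDA^tD'v$.
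> 5. Undo step 1 and check the solution. Start again if any step has failed.

By Lemma 5.2, $K$ is invertible with high probability. In that case $K(K^tBK)^{-1}K^t=B^{-1}$, so step 4 gives $u=A^{-1}v$.

The matrix $K^tBK$ is the leading $n\times n$ part of the block Hankel matrix $[V^tB^{i+j+1}V]$, whose blocks are known from step 3. Sorting its rows and columns by residue modulo $d$ turns it into a $d\times d$ array of Hankel blocks. For the symbol $x-y$ and the pair $(Z,\mathbb M_{x^n-1}^t)$, its displacement is supported on $d$ rows and $d$ columns. Fact 2.2 solves this system in time $\tilde O(d^{\omega-1}n)$.

Applying $K$ or $K^t$ takes $O(T)$ products by $B$, $V$ or $V^t$. Using $J_0$, each costs $\tilde O(\alpha n+m^2)$.

The total cost is $\tilde O(\alpha^2n^3/d^2+\alpha^\omega nd^{\omega-1})$. Our choice of $d$ gives Theorem 1.1(2). ∎

## 6. Reduction from sparse systems

This section proves Theorem 1.1(3). If $g\ge2$, then $(a,b)$ dominates $(2,3)$ or $(3,2)$. The two cases are symmetric, so we treat the first.

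Suppose that the rows and columns of a matrix carry labels $x_i$ and $y_j$, and that $f(x_i,y_j)=0$ at every nonzero entry. Then its displacement for the diagonal matrices of labels is zero. We will lay out an arbitrary sparse system in this way, using each label $O(1)$ times.

### 6.1. The symbol

We first work in $\mathbb Q(\lambda)$, where $\lambda=1.32\ldots$ is the real root of $z^3-z-1$. The Möbius maps
$$\rho(t)=\frac1{1-t},\qquad \iota(t)=\frac{\lambda^2}{t}$$
have orders three and two. They leave invariant, respectively, the functions
$$X(t)=\frac{t^3-3t+1}{t(t-1)},\qquad Y(t)=t+\frac{\lambda^2}{t}.$$
Define
$$f_*(x,y)=\operatorname{Res}_t\big(t^3-3t+1-x\,t(t-1),\ t^2-yt+\lambda^2\big).$$
This polynomial has bidegree at most $(2,3)$, and $f_*(X(t),Y(t))=0$. Moreover $f_*(0,0)=1+\lambda^2(\lambda^2+3)^2\ne0$, so the operator with symbol $f_*$ on $(Z,Z^t)$ is invertible.

**Lemma 6.1.** *In a suitable affine coordinate $\theta$, the group generated by $\rho$ and $\iota$ contains the maps $\theta\mapsto\Lambda\theta$ and $\theta\mapsto\theta+1$, where $\Lambda=\lambda^4>2$.*

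*Proof.* The map $\mu=\iota\rho$ is $t\mapsto\lambda^2(1-t)$. Its finite fixed point $t_*$ is positive.

The involution $w=\rho\iota\rho^{-1}$ sends $\infty$ to $1/(1-\lambda^2)=-\lambda$, which is a fixed point of $\iota$. So $\kappa=w\iota w$ is an involution fixing $\infty$ and $w(\lambda)$. This means that $\kappa(t)=2w(\lambda)-t$.

Since $0<\rho^{-1}(\lambda)<1$, we have $\iota\rho^{-1}(\lambda)>1$, and hence $w(\lambda)<0$. Thus $\mu$ moves the center of $\kappa$, and $\kappa\mu\kappa\mu^{-1}$ is a translation by some $\delta\ne0$. In the coordinate $\theta=(t-t_*)/\delta$, this translation and $\mu^2$ are the required maps. ∎

Call these two maps and their inverses the *moves*. Write each move as a fixed composition in which a power of $\iota$ and a power of $\rho$ are applied alternately, starting with the former and ending with the latter. Zero exponents are allowed.

Let $\Gamma_0$ be the finite set of partial compositions that occur, including the identity. Fix an integer $\theta_0\ge1$ so large that no element of $\Gamma_0$ sends a point with $\theta\ge\theta_0$ to $t\in\{0,1,\infty\}$.

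### 6.2. Laying out the system

Consider a nonsingular system with $\nu$ nonzero entries. We only modify it by adding unknowns together with equations that define them, so it stays square and nonsingular.

*Step 1: bounded degree.* Replace the occurrences of each unknown by a chain of copies, and split long equations by means of partial sums. Each row and column now has at most three nonzero entries. Pad with trivial equations to reach a size $2^h=O(\nu)$, and index rows and columns by $\{0,1\}^h$.

A greedy coloring splits the nonzero positions into five partial matchings. Extend each to a permutation of $\{0,1\}^h$.

*Step 2: routing.* We use the Beneš permutation network [10, 24]. Any permutation of $\{0,1\}^h$ is a composition of $2h$ permutations, each of which changes at most one prescribed bit. The prescribed bits are $1,2,\dots,h,h,\dots,2,1$, in this order. Such a decomposition can be found in time $O(h2^h)$.

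For $0\le k\le h$ and $\epsilon\in\{0,1\}^h$, define the *site*
$$\theta(k,\epsilon)=\Lambda^k\Big(\theta_0+\sum_{i=1}^h\epsilon_i\Lambda^{-i}\Big).$$
Since $\Lambda>2$, the sums are distinct numbers in $[0,1)$, and all sites are distinct. Changing $k$ by one is a move. So is changing bit $k$ at level $k$, because this adds $\pm1$ to $\theta$.

To each nonzero entry $(\epsilon,\epsilon')$, the network thus assigns a route of $O(h)$ moves from $\theta(0,\epsilon)$ up to level $h$ and back to $\theta(0,\epsilon')$. Each of the five permutations visits a given site at most four times.

*Step 3: labels.* Label row $\epsilon$ by the value of $X$, and column $\epsilon$ by the value of $Y$, at the site $\theta(0,\epsilon)$.

Expand the moves in the route of a nonzero entry. In the coordinate $t$, this gives points $t_0,\dots,t_{2l}$, with $l=O(h)$, such that
$$Y(t_{2i-2})=Y(t_{2i-1}),\qquad X(t_{2i-1})=X(t_{2i})\qquad(1\le i\le l).$$
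The row of the entry has label $X(t_0)$. Its unknown, which we call $z_{l+1}$, has label $Y(t_{2l})$.

For $1\le i\le l$, introduce an unknown $z_i$ with label $Y(t_{2i-2})$, and an equation $z_i=z_{i+1}$ with label $X(t_{2i})$. In the original row, replace $z_{l+1}$ by $z_1$.

After doing this for all entries, we have a matrix $A$ of size $n=O(\nu\log\nu)$. Each of its nonzero entries has labels $(X(t),Y(t))$ for some $t$, so $f_*$ vanishes there. All labels are finite by the choice of $\theta_0$.

Each label is used $O(1)$ times. Indeed, it has at most three preimages $t$. Each preimage comes from at most $|\Gamma_0|$ sites, and each site is visited $O(1)$ times.

*Step 4: passing to $\mathbb F$.* The labels are quotients of elements of $\mathbb Z[\lambda]$ with coefficients of $O(\log\nu)$ bits. They can be computed, and equal ones grouped, in time $\tilde O(\nu)$.

Send $\lambda$ to a root of $z^3-z-1$ in $\mathbb F$. We need $f_*(0,0)$, the denominators of the labels, and the numerators of their nonzero differences to remain nonzero. Their norms are nonzero integers bounded by $\nu^{O(1)}$, so this follows from the assumption on the characteristic.

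*Step 5: an invertible operator.* Sort the rows into $O(1)$ groups, each with distinct labels, and do the same for the columns. The diagonal matrices of labels now satisfy the hypothesis of Lemma 4.1, and $A$ has a generator of length zero for them.

Products by $A$ and $A^t$ cost $O(n)$. Lemma 4.1 therefore gives, in time $\tilde O(n)$, a generator of $LAR$ for the symbol $f_*$ and the pair $(Z,Z^t)$. Its length is bounded by an absolute constant $\alpha_0$. One call to $\mathsf{solve}(f_*,\alpha_0)$ yields $A^{-1}v=R(LAR)^{-1}Lv$, which contains the solution of the original system. This proves Theorem 1.1(3). ∎

*Remark.* When $a,b\ge3$, the root $\lambda$ is unnecessary. Take $f=(x-y)(x-y-1)(x-2y)$, $\Lambda=2$ and $\theta_0=1$, and use the sites themselves as labels. This symbol vanishes at $(\theta,\theta)$, $(\theta+1,\theta)$ and $(2\theta,\theta)$, so each move is realized by one new unknown and one new equation. In Step 5, use any standard pair on which the operator is invertible.
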